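# Nearly Best Possible Subset Customer-Cost Lower Bounds for Separable Convex Quadratic UFL

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the UFL (Uncapacitated Facility Location) problem with $m$ facilities and positive separable quadratic transportation costs, Günlük, Lee and Weismantel bounded the harmonic mean of the costs of a subset of customers from below, in terms of the facility variables. We replace their bound by an explicit convex function whose inequality can be separated in $O(m\log m)$ arithmetic operations, given the aggregated data of the subset. It dominates both their bound and the perspective bound, and it can exceed both by an unbounded factor. For every subset and at every fractional point, it is within a factor $9/8$ of the best possible convex bound in the facility variables, and this constant is sharp. The best bound is NP-hard to evaluate, but we come within $1+\epsilon$ of it with a conic formulation of size $O(m\epsilon^{-3/2}\log(m/\epsilon))$. The same construction approximates the joint convex hull, in the facility and cost variables, of any fixed number of customers.

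**Keyword(s):** facility location, mixed integer nonlinear programming, convex envelope, perspective reformulation

## Introduction

Many MINLP (Mixed Integer NonLinear Programming) models can be written as

$$\min\Big\{c^Ty+\sum_j\phi_j\ :\ \phi_j\ge F_j(y)\text{ for all } j,\ \ y\in B\Big\},$$

where $B\subseteq\{0,1\}^m$ and $F_j(y)$ is the optimal value of a convex subproblem. Any inequality that bounds $\phi_j$ by a convex function of $y$ is limited by the convex envelope of $F_j$ over $B$. We ask how close to this limit one can come with inequalities that are cheap to separate.

Our setting is the separable quadratic UFL (Uncapacitated Facility Location) problem of Günlük, Lee and Weismantel [15]. Their main result [15, Theorem 2.7] is the family of *subset customer-cost lower bounds*. For a set $S$ of customers, these amount to

$$1\Big/\sum_{j\in S}1/\phi_j\ \ge\ G(y),$$

where $G$ depends on $y$ only through $\sum_i y_i$. The standard relaxation has since become the perspective reformulation [2, 13, 16], which gives a bound $\Pi(y)$. It underlies the Benders method of [12] and the recent projected formulations of [11]. Let $E(y)$ be the best possible convex right-hand side. We will see that $E/\max\{G,\Pi\}$ is unbounded, already for two facilities.

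We construct an explicit convex function $\Psi$ such that

$$\max\{G(y),\Pi(y)\}\ \le\ \Psi(y)\ \le\ E(y)\ \le\ \tfrac98\,\Psi(y)$$

for all positive costs, every $S$, and every $y$ in the continuous relaxation (Theorem 2.6). The constant is sharp, no variables are added, and separation for a given $S$ takes nearly linear time. With additional variables, $9/8$ becomes $1+\epsilon$, also for a fixed number of customers treated jointly (Theorem 4.2). These guarantees concern the $(y,\phi)$ variables and one subset, or a fixed number of subsets, at a time. They do not bound the integrality gap of an instance with arbitrarily many customers.

There is related work on convex or concave functions of a linear form in binary variables. Lifted inequalities appear in [1, 19, 21], a finitely convergent hierarchy for 0/1 fractional terms in [17], and decision-diagram formulations in [5, 9]. We know of no earlier constant-factor guarantee relative to $E$. We do not claim that $\Psi$ dominates all of these relaxations, but no bound of the above form derived from them can exceed $\frac98\Psi$.

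Our tools are classical. We write $1/A$ as a mixture of hinge functions $(\theta-A)^+$, as in the theory of the convex order [20]. We strengthen each hinge by split disjunctions [10], and then integrate. The simplest of the resulting cuts are of knapsack-cover type [7]. The $1+\epsilon$ construction combines disjunctive programming [3, 8] with the distinction between large and small items used for knapsack problems [6, 18].

Section 1 sets up the model and the bounds to be compared. Section 2 develops the new inequality, and Section 3 gives examples. Section 4 treats arbitrary accuracy, and Section 5 treats other convex costs.

## 1 The separable quadratic UFL problem

Let $M:=\{1,\dots,m\}$, with $m\ge2$, index the facilities, and let $N$ index the customers. Given opening costs $c$ and coefficients $q_{ij}>0$, the model is

$$
\mathrm P:\qquad
\begin{array}{ll}
\min & c^Ty+\sum_{j\in N}\phi_j\\
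\text{subject to:} & \sum_{i\in M}q_{ij}x_{ij}^2\le\phi_j,\quad \mathbf 0\le x_{\cdot j}\le y,\quad \mathbf e^Tx_{\cdot j}=1,\quad\text{for } j\in N,\\
& y\in\{0,1\}^m .
\end{array}
$$

The feasible vectors $y$ form the set $B:=\{0,1\}^m\setminus\{\mathbf 0\}$, whose convex hull is

$$D:=\{y\in[0,1]^m:\mathbf e^Ty\ge1\}.$$

Fix a nonempty $S\subseteq N$, and let

$$p_i:=\sum_{j\in S}1/q_{ij},\qquad h(\phi):=1\Big/\sum_{j\in S}1/\phi_j .$$

We number the facilities so that $p_1\ge\dots\ge p_m$, and we suppress the dependence on $S$.

### 1.1 The best possible bound

For positive $\phi$, the Cauchy–Schwarz inequality gives

$$h(\phi)=\min\Big\{\sum_{j\in S}\xi_j^2\phi_j:\ \xi\ge\mathbf 0,\ \sum_{j\in S}\xi_j=1\Big\},\tag{1}$$

with the minimum at $\xi_j=h(\phi)/\phi_j$. Hence $h$ is concave and nondecreasing.

The same calculation shows that, for $y\in B$, the least feasible $\phi_j$ is $1/\sum_i(y_i/q_{ij})$; this is [15, Corollary 2.1]. So feasible solutions satisfy $h(\phi)\ge1/p^Ty$, and equality can be attained for each $y\in B$. For $y\in D$, define

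$$E(y):=\min\Big\{\sum_{v\in B}\frac{\lambda_v}{p^Tv}:\ \sum_{v\in B}\lambda_vv=y,\ \sum_{v\in B}\lambda_v=1,\ \lambda\ge\mathbf 0\Big\}.$$

For a convex function $\alpha$ on $D$, the following are therefore equivalent:

- $h(\phi)\ge\alpha(y)$ is valid for P;
- $\alpha(v)\le1/p^Tv$ for all $v\in B$;
- $\alpha\le E$ on $D$.

For $S=\{j\}$, the conditions $y\in D$ and $\phi_j\ge E(y)$ describe the convex hull of the feasible pairs $(y,\phi_j)$.

### 1.2 Known bounds

Let $H^k:=1/(p_1+\dots+p_k)$. Theorem 2.7 of [15] states the validity of $h(\phi)\ge G(y)$, where

$$G(y):=\max_{1\le k\le m-1}\Big\{H^k(k+1-\mathbf e^Ty)+H^{k+1}(\mathbf e^Ty-k)\Big\}.$$

The sequence $H^k$ is discrete convex [15, Lemma 2.6]. Thus $G(y)$ is its piecewise linear interpolant, evaluated at $\mathbf e^Ty$.

The perspective bound is the convex function

$$\Pi(y):=\min\Big\{\sum_{i\in M}\frac{x_i^2}{p_iy_i}:\ \mathbf 0\le x\le y,\ \mathbf e^Tx=1\Big\},$$

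where $0/0:=0$. The projection of the perspective relaxation of P onto $(y,\phi)$ is given by $y\in D$ and the inequalities $h(\phi)\ge\Pi(y)$ for the singleton sets $S$.

## 2 Prefix customer-cost lower bounds

### 2.1 The inequality

Let $y\in D$, and write $s_i=s_i(y):=y_1+\dots+y_i$, with $s_0:=0$. For each $i$ such that $s_i$ is not an integer, and each $\kappa\in\{\lfloor s_i\rfloor,\lceil s_i\rceil\}$, put

$$t=t_{i\kappa}:=1-|s_i-\kappa|,\qquad \underline z_l:=(y_l+t-1)^+,\qquad \overline z_l:=\min\{y_l,t\},$$

and

$$b_{i\kappa}:=\max\{p^Tz:\ \underline z\le z\le\overline z,\ \ z_1+\dots+z_i=\kappa t\}.\tag{2}$$

To interpret this, write $y$ as a convex combination of two points of the unit cube whose $i$-th prefix sums are $\lfloor s_i\rfloor$ and $\lceil s_i\rceil$. This is possible because the part of the cube between these two hyperplanes is an integral polytope. The point with prefix sum $\kappa$ has weight $t$, and $z$ is its contribution to $y$. In particular, the continuous knapsack problem (2) is feasible. When $0<s_i<1$, we have

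$$t_{i0}=1-s_i,\qquad b_{i0}=\sum_{l>i}p_l\min\{y_l,1-s_i\}.\tag{3}$$

Let $V(y)$ be the set consisting of the points $(0,0)$, $(1,p^Ty)$ and all $(t_{i\kappa},b_{i\kappa})$. It has at most $2m+2$ elements. Denote the vertices of its lower convex hull, from left to right, by

$$(0,0)=(\tau_0,\beta_0),\ (\tau_1,\beta_1),\ \dots,\ (\tau_\nu,\beta_\nu)=(1,p^Ty),$$

and the slopes of the edges by $A_1<\dots<A_\nu$.

Every $(t,b)\in V(y)$ has $b\ge p_mt$. This is clear for the two end points and for $\kappa\ge1$. For $\kappa=0$, it follows from (3) and $\sum_{l>i}y_l\ge1-s_i$. So all slopes are positive, and we may define

$$\Psi(y):=\sum_{a=1}^{\nu}\frac{\tau_a-\tau_{a-1}}{A_a}=\sum_{a=1}^{\nu}\frac{(\tau_a-\tau_{a-1})^2}{\beta_a-\beta_{a-1}}.$$

The *prefix customer-cost lower bound* is

$$1\Big/\sum_{j\in S}1/\phi_j\ \ge\ \Psi(y).\tag{4}$$

### 2.2 Convexity and validity

For $\theta>0$, let

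$$R(\theta,y):=\max_{(t,b)\in V(y)}(\theta t-b)=\sum_{a=1}^\nu(\tau_a-\tau_{a-1})(\theta-A_a)^+ .$$

For every $A>0$,

$$\frac1A=\int_0^\infty\frac{2}{\theta^3}\,(\theta-A)^+\,d\theta,\tag{5}$$

and therefore

$$\Psi(y)=\int_0^\infty\frac{2}{\theta^3}\,R(\theta,y)\,d\theta.\tag{6}$$

**Lemma 2.1.** *The functions $R(\theta,\cdot)$ and $\Psi$ are convex on $D$, and $\Psi\le E$.*

*Proof.* Fix $\theta>0$ and $i\in M$. Let $f(v):=(\theta-p^Tv)^+$ and $K_\kappa:=\{v\in[0,1]^m:s_i(v)=\kappa\}$. Define

$$R_i(y):=\min\Big\{\sum_{\kappa=0}^i\lambda_\kappa f(v^\kappa):\ v^\kappa\in K_\kappa,\ \sum_\kappa\lambda_\kappa v^\kappa=y,\ \sum_\kappa\lambda_\kappa=1,\ \lambda\ge\mathbf 0\Big\}.$$

Two points of the same $K_\kappa$ can be merged into their weighted average without increasing the objective. Hence $R_i$ is convex.

By compactness, we can choose an optimal solution that minimizes $\sum_\kappa\lambda_\kappa\kappa^2$. Suppose that $\lambda_\kappa,\lambda_{\kappa'}>0$ with $\kappa'\ge\kappa+2$. Some convex combination of $v^\kappa$ and $v^{\kappa'}$ lies in $K_{\kappa+1}$. Move a small weight from the two points, in the corresponding proportions, to this combination, and merge it with $v^{\kappa+1}$. The objective does not increase and $\sum_\kappa\lambda_\kappa\kappa^2$ decreases, a contradiction. So only $\lfloor s_i\rfloor$ and $\lceil s_i\rceil$ carry weight.

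Put $T:=p^Ty$. If $s_i$ is an integer, it follows that $R_i(y)=(\theta-T)^+$.

Otherwise, let $\kappa:=\lfloor s_i\rfloor$ and $t:=t_{i\kappa}$. The vector $z=tv^\kappa$ ranges over the feasible set of (2) for $(i,\kappa)$, while $y-z$ ranges over that for $(i,\kappa+1)$. So $b=p^Tz$ ranges over the interval $[T-b_{i,\kappa+1},\,b_{i\kappa}]$, and $R_i(y)$ is the minimum on this interval of

$$(\theta t-b)^++(\theta(1-t)-T+b)^+=\max\{0,\ \theta-T,\ \theta t-b,\ \theta(1-t)-T+b\}.$$

The third term of the maximum decreases in $b$ and the fourth increases. At $b=tT$, both are at most $(\theta-T)^+$. Hence, at the point of the interval nearest to $tT$, each of these two terms either is at most $(\theta-T)^+$ or takes its least value on the interval. It follows that

$$R_i(y)=\max\{0,\ \theta-T,\ \theta t_{i\kappa}-b_{i\kappa},\ \theta t_{i,\kappa+1}-b_{i,\kappa+1}\}.$$

Thus $R(\theta,\cdot)=\max_iR_i$ is convex, and by (6) so is $\Psi$. For $v\in B$, the set $V(v)$ consists of the two end points, so $\Psi(v)=1/p^Tv$. Therefore $\Psi\le E$. □

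### 2.3 Strength

**Lemma 2.2.** *$\Psi\ge G$ on $D$.*

*Proof.* Take $i=m$ in the preceding proof. The weights $\lambda_\kappa$ found there are supported on $\lfloor s_m\rfloor$ and $\lceil s_m\rceil$, and they satisfy $\sum_\kappa\lambda_\kappa\kappa=s_m\ge1$. In particular they do not depend on $\theta$. Since $p^Tv\le1/H^\kappa$ on $K_\kappa$,

$$R(\theta,y)\ge R_m(y)\ge\sum_\kappa\lambda_\kappa(\theta-1/H^\kappa)^+ .$$

By (5) and (6), $\Psi(y)\ge\sum_\kappa\lambda_\kappa H^\kappa=G(y)$. □

To compare $\Psi$ with $\Pi$ and $E$, we use the faces

$$F_i:=\{v\in[0,1]^m:\ v_1=\dots=v_{i-1}=0,\ v_i=1\},$$

on which $i$ is the best open facility. The next lemma is the key step. Although $R$ uses only one two-term disjunction for each $\theta$, its integral is at least as strong as the full disjunction over the faces $F_i$. The least-squares choice in the proof is in the spirit of Fujishige's lexicographically optimal base [14].

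**Lemma 2.3.** *Every $y\in D$ is a convex combination $\sum_{i\in I}\lambda_iy^i$, with $I\subseteq M$ and $y^i\in F_i$, such that*

$$\sum_{i\in I}\frac{\lambda_i}{p^Ty^i}\le\Psi(y).$$

*Proof.* Let $k$ be the least index with $s_k\ge1$. Put $\lambda_i:=y_i$ for $i<k$, put $\lambda_k:=1-s_{k-1}$, and let $I:=\{i\le k:\lambda_i>0\}$. Note that $0<\lambda_k\le y_k$.

Consider all families $(y^i)_{i\in I}$ with $y^i\in F_i$ and $\sum_i\lambda_iy^i=y$. In any such family, $y^i_l=0$ whenever $l<k$ and $l\ne i$, because $\lambda_l=y_l$. Such a family exists: take $y^i_l:=y_l$ for $l>k$, and $y^i_k:=(y_k-\lambda_k)/(1-\lambda_k)$ for $i\in I\setminus\{k\}$.

Write $W_i:=p^Ty^i$, and choose a family that minimizes $\sum_i\lambda_iW_i^2$. For $i,i'\in I$, we claim that

$$W_i<W_{i'},\quad l\ge k,\quad l>i'\qquad\Longrightarrow\qquad y^i_l=1\ \text{ or }\ y^{i'}_l=0.\tag{7}$$

If not, then $y^i_l<1$, so $l\neq i$ and hence $l>i$. For small $\delta>0$, we can then raise $y^i_l$ by $\delta/\lambda_i$ and lower $y^{i'}_l$ by $\delta/\lambda_{i'}$. The objective changes by $2\delta p_l(W_i-W_{i'})+O(\delta^2)<0$, a contradiction.

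Next, $W_i$ is nonincreasing in $i\in I$. Indeed, if $i<i'$ and $W_i<W_{i'}$, then (7) gives the contradiction

$$W_{i'}=p_{i'}+\sum_{l\ge k,\ l>i'}p_ly^{i'}_l\ \le\ p_i+\sum_{l\ge k,\ l>i'}p_ly^i_l\ \le\ W_i .$$

By (5) and (6), it now suffices to show, for every $\theta>0$, that

$$\sum_{i\in I}\lambda_i(\theta-W_i)^+\le R(\theta,y).\tag{8}$$

Let

$$J:=\{i\in I:W_i<\theta\},\qquad t:=\sum_{i\in J}\lambda_i,\qquad z:=\sum_{i\in J}\lambda_iy^i .$$

The left side of (8) equals $\theta t-p^Tz$, so it is enough to prove that $(t,p^Tz)\in V(y)$. This is clear if $J=\emptyset$ or $J=I$.

Otherwise, let $i_0:=\max(I\setminus J)$. By monotonicity, $J=\{i\in I:i>i_0\}$. Hence $i_0<k$ and $t=1-s_{i_0}\in(0,1)$. We always have $z_l\le\min\{y_l,t\}$, and there are three cases.

- If $l\le i_0$, then $z_l=0$.
- If $i_0<l<k$, then $z_l=y_l$.
- If $l\ge k$, then (7) applies to every $i\in J$ and $i'\in I\setminus J$. Either $y^i_l=1$ for all $i\in J$, and then $z_l=t$; or $y^{i'}_l=0$ for all $i'\in I\setminus J$, and then $z_l=y_l$.

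Thus $z_l=\min\{y_l,t\}$ for all $l>i_0$. By (3), $(t,p^Tz)=(t_{i_00},b_{i_00})\in V(y)$. □

The constant in the next lemma is that of Kantorovich's inequality for an interval $[a,2a]$.

**Lemma 2.4.** *If $v\in F_i$, then $\Pi(v)\le1/p^Tv$ and $E(v)\le\frac98\cdot 1/p^Tv$.*

*Proof.* Let $A:=p^Tv$. If $v_l>0$, then $p_l\le p_i\le A$. So $x_l:=p_lv_l/A$ is feasible in the definition of $\Pi(v)$, and it has value $1/A$.

Since $E$ is convex, it suffices to prove the second bound at the vertices of the polytope $\{v'\in F_i:p^Tv'=A\}$. Such a vertex has at most one fractional coordinate. If it has none, then $E$ equals $1/A$ there.

Otherwise the vertex is $(1-f)v^0+fv^1$, where $0<f<1$ and $v^0,v^1\in B\cap F_i$ differ in one coordinate $l>i$, with $v^0_l=0$. Put $a:=p^Tv^0$. Then $a\ge p_i\ge p_l$ and $A=a+fp_l$, so

$$A\Big(\frac{1-f}{a}+\frac{f}{a+p_l}\Big)=1+f(1-f)\frac{p_l^2}{a(a+p_l)}\le1+\frac14\cdot\frac12=\frac98 .\qquad\square$$

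### 2.4 Separation

**Lemma 2.5.** *Given $p$ and $y^*\in D$, one can compute $\Psi(y^*)$, and an affine function $\ell$ with $\ell\le\Psi$ on $D$ and $\ell(y^*)=\Psi(y^*)$, using $O(m\log m)$ arithmetic operations and comparisons.*

*Proof.* For any index $g\in\{1,\dots,i\}$, subtracting $p_g$ times the equation of (2) from its objective gives

$$b_{i\kappa}\le p_g\kappa t+\sum_{l<g}(p_l-p_g)\overline z_l-\sum_{g<l\le i}(p_g-p_l)\underline z_l+\sum_{l>i}p_l\overline z_l .\tag{9}$$

The greedy solution attains equality when $g$ is the least index with

$$\sum_{l\le g}\overline z_l+\sum_{g<l\le i}\underline z_l\ge\kappa t .$$

Form the lower hull of $V(y^*)$. For $1\le a<\nu$, choose a pair $(i,\kappa)$ that produces the vertex $(\tau_a,\beta_a)$, together with its index $g$. Near $y^*$, the number $t_{i\kappa}$ is an affine function $\hat t_a(y)$. In (9), replace each $\overline z_l$ and $\underline z_l$ by one of its two affine branches that is active at $y^*$. Given the signs of the coefficients, this yields an affine function $\hat b_a(y)$ that is at least $b_{i\kappa}$ near $y^*$ and equals $\beta_a$ at $y^*$. Also put $\hat t_\nu:=1$, $\hat b_\nu(y):=p^Ty$ and $A_{\nu+1}:=\infty$.

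Let $1\le a\le\nu$ and $A_a\le\theta<A_{a+1}$. The function $R(\theta,y)-\theta\hat t_a(y)+\hat b_a(y)$ is convex in $y$, vanishes at $y^*$, and is nonnegative near $y^*$. Hence it is nonnegative on $D$. For $\theta<A_1$, we have $R(\theta,y)\ge0=R(\theta,y^*)$. Let $\mu_a:=1/A_a$, with $\mu_{\nu+1}:=0$. Integrating as in (6) shows that we may take

$$\ell(y):=\sum_{a=1}^{\nu}\Big[2(\mu_a-\mu_{a+1})\,\hat t_a(y)-(\mu_a^2-\mu_{a+1}^2)\,\hat b_a(y)\Big].\tag{10}$$

It remains to count operations. As functions of $t$, the quantities $\overline z_l$ and $\underline z_l$ have one breakpoint each, at $y^*_l$ and $1-y^*_l$ respectively. Sort these breakpoints together with the at most $2m$ values $t_{i\kappa}$, and sweep $t$ upward. Maintain a balanced binary tree with leaves $1,\dots,m$. Each node stores the sums of $\overline z_l$, $\underline z_l$, $p_l\overline z_l$ and $p_l\underline z_l$ over its leaves, as affine functions of $t$.

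Passing a breakpoint costs $O(\log m)$. At $t=t_{i\kappa}$, one descent on the nonnegative numbers $\overline z_l-\underline z_l$ finds $g$, and a constant number of range sums evaluates (9). This also costs $O(\log m)$. A planar convex hull computation then gives $\Psi(y^*)$.

Finally, freeze the outcomes of all comparisons and the numbers $\mu_a$. The same computation becomes a sequence of $O(m\log m)$ additions and multiplications by constants that evaluates (10) at a variable $y$. One backward pass through this sequence (reverse differentiation [4]) gives all the coefficients of $\ell$. □

The lemmata together give our main result.

**Theorem 2.6.** *Let all $q_{ij}$ be positive, and let $S$ be a nonempty subset of $N$.*

1. *Inequality (4) is convex and valid for all feasible solutions of* P.
2. *For every $y\in D$,*
$$\max\{G(y),\Pi(y)\}\le\Psi(y)\le E(y)\le\tfrac98\Psi(y).$$
*Hence every valid inequality $h(\phi)\ge\alpha(y)$ with $\alpha$ convex has $\alpha\le\frac98\Psi$ on $D$.*
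3. *Given $p$, $y^*\in D$ and $\phi^*>\mathbf 0$, in $O(m\log m+|S|)$ operations one can either verify (4) or find a violated linear inequality that is implied by (4).*
4. *Over all instances, the ratio $\Psi/\max\{G,\Pi\}$ is unbounded, and the constant $9/8$ in part 2 cannot be lowered.*

*Proof.* Part 1 follows from Lemma 2.1 and the concavity of $h$.

For part 2, Lemmata 2.1 and 2.2 give $G\le\Psi\le E$. Take the decomposition of Lemma 2.3. By the convexity of $\Pi$ and $E$, and by Lemma 2.4,

$$\Pi(y)\le\sum_{i\in I}\frac{\lambda_i}{p^Ty^i}\le\Psi(y),\qquad E(y)\le\frac98\sum_{i\in I}\frac{\lambda_i}{p^Ty^i}\le\frac98\Psi(y).$$

For part 3, take $\ell$ from Lemma 2.5 and put $\xi_j:=h(\phi^*)/\phi^*_j$. By (1), inequality (4) implies $\sum_{j\in S}\xi_j^2\phi_j\ge\ell(y)$. At $(y^*,\phi^*)$, the two sides of this inequality equal $h(\phi^*)$ and $\Psi(y^*)$.

Part 4 is established in Examples 3.1 and 3.4 below. □

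## 3 Examples

We report no computational experiments; the following comparisons are analytic. Except in Example 3.3, there is one customer, $q_i=1/p_i$, and we drop the customer index.

**Example 3.1 (an unbounded improvement).** Let $0<\delta<1$, $p=(\delta^{-2},1)$ and $y=(1-\delta,1)$. Then $G(y)\le H^1=\delta^2$, and $x=(1-\delta,\delta)$ shows that $\Pi(y)\le2\delta^2$. By (3), $(\delta,\delta)\in V(y)$. Hence $R(\theta,y)\ge\delta(\theta-1)^+$ and $\Psi(y)\ge\delta$. The ratio is at least $1/(2\delta)$.

The improvement also shows in the objective value. With $c=(1,0)$, the optimum of P is $1$. The point $y=(\frac12,1)$ shows that $G$ and $\Pi$ together give a lower bound of at most $\frac34+\delta^2$. The argument above gives $\Psi(y)\ge1-y_1$ on all of $D$, so (4) closes the gap.

**Example 3.2 (all inequalities of [15] together with the perspective).** Two further families in [15] involve $x$. They are the strengthened variable upper bounds and the arc-flow lower bounds, which for one customer can be written as

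$$\frac{x_i}{p_i}+\frac{1-y_i}{\sum_{l\ne i}p_l}\le\phi,\qquad x_i\ge L_i^ky_i+(L_i^k-L_i^{k+1})\big((k-1)y_i+1-\mathbf e^Ty\big).$$

Let $0<\delta\le\frac14$ and $p=(\delta^{-2},1,1)$. In this case $k\in\{1,2\}$, and the constants are $L_i^1=1$, $L_i^2=p_i/(p_1+1)$ and $L_i^3=p_i/(p_1+2)$. Take

$$y=(1-2\delta,\ \delta,\ 1),\qquad x=(1-2\delta,\ \delta-\delta^2,\ \delta+\delta^2),\qquad\phi=\delta+\delta^2 .$$

Substitution shows that both families hold. Moreover $G(y)\le\delta^2\le\phi$, and

$$\sum_i\frac{x_i^2}{p_iy_i}=\delta+\delta^3+\delta^4\le\phi .$$

On the other hand, $V(y)$ contains $(\delta,\delta)$ and $(2\delta,3\delta)$. So $R(\theta,y)\ge\delta(\theta-1)^++\delta(\theta-2)^+$, and $\Psi(y)\ge\frac32\delta>\phi$.

**Example 3.3 (beyond the exact single-customer hulls).** Take two customers whose vectors $(1/q_{ij})_{i\in M}$ are $(2,1,1)$ and $(1,2,1)$. Let $y=\frac12\mathbf e$ and $\phi=(\frac12,\frac12)$. For each customer, $y$ is the midpoint of two complementary binary vectors of cost $\frac12$. So each pair $(y,\phi_j)$ lies in the convex hull of the feasible pairs.

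For $S=N$, we have $p=(3,3,2)$ and $h(\phi)=G(y)=\frac14$. The set $V(y)$ contains $(t_{31},b_{31})=(\frac12,\frac32)$ and $(1,4)$. Hence $R(\theta,y)\ge\frac12(\theta-3)^++\frac12(\theta-5)^+$, and $\Psi(y)\ge\frac4{15}>h(\phi)$.

**Example 3.4 (sharpness).** Let $\Lambda\ge2$, $p=(\Lambda,1,1,1)$ and $y=(\frac12,\frac14,\frac14,\frac14)$. The points $(t_{i\kappa},b_{i\kappa})$ are as follows.

| $i$ | $s_i$ | $\kappa=\lfloor s_i\rfloor$ | $\kappa=\lceil s_i\rceil$ |
|---|---|---|---|
| 1 | $1/2$ | $(1/2,\ 3/4)$ | $(1/2,\ \Lambda/2+3/4)$ |
| 2 | $3/4$ | $(1/4,\ 1/2)$ | $(3/4,\ \Lambda/2+3/4)$ |
| 4 | $5/4$ | $(3/4,\ \Lambda/2+1/4)$ | $(1/4,\ \Lambda/4+1/4)$ |

The lower hull has vertices $(0,0)$, $(\frac12,\frac34)$ and $(1,\frac\Lambda2+\frac34)$. Thus $\Psi(y)=\frac13+\frac1{2\Lambda}$.

In any representation $y=\sum_v\lambda_vv$ over $B$, the vectors with $v_1=0$ have total weight $\frac12$, and they contribute at most $\frac34$ to $p^Ty$. For these vectors $p^Tv$ is a positive integer, so $1/p^Tv\ge(3-p^Tv)/2$. Hence $E(y)\ge\frac12(\frac32-\frac34)=\frac38$, and $E(y)/\Psi(y)\to\frac98$ as $\Lambda\to\infty$.

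## 4 Bounds of arbitrary accuracy

If $W$ is a positive random variable with finitely many values and mean $A$, then

$$\mathbb E\Big[\frac1W\Big]=\frac1A+\mathbb E\Big[\frac{(W-A)^2}{WA^2}\Big].\tag{11}$$

We first use this identity to show that some loss is unavoidable for efficiently computable bounds. Similar reductions are standard in 0/1 fractional programming (see [17], for example).

**Lemma 4.1.** *Evaluating $E$ is NP-hard, even for one customer. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be approximated within $1+\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* Take a Partition instance with positive integers $p_i$ of even sum $2T$, and let $y=\frac12\mathbf e$. If some $v\in B$ has $p^Tv=T$, then averaging $v$ and $\mathbf e-v$ gives $E(y)=1/T$. Otherwise, (11) gives $E(y)\ge1/T+1/(2T^3)$. Any $\epsilon<1/(2T^2)$ distinguishes the two cases. □

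Polynomial dependence on $1/\epsilon$ is achievable. For positive vectors $p^1,\dots,p^d\in\mathbb R^m$, not necessarily sorted, let

$$X:=\operatorname{conv}\{(y,\psi)\in B\times\mathbb R^d:\ \psi_k\ge1/(p^k)^Ty\ \text{ for } k=1,\dots,d\}.$$

**Theorem 4.2.** *Fix $d\ge1$, and let $0<\epsilon\le1$. There is an explicit system of linear and second-order cone constraints, with*

$$O\Big(\big(m\,\epsilon^{-3/2}\log(m/\epsilon)\big)^d\Big)$$

*variables and constraints, whose projection $Y$ onto $(y,\psi)$ satisfies*

$$X\subseteq Y,\qquad\text{and}\qquad(y,\psi)\in Y\ \Longrightarrow\ (y,(1+\epsilon)\psi)\in X .$$

*The implied constant depends only on $d$.*

*Proof.* Let $\eta:=1/\lceil4d/\sqrt\epsilon\,\rceil$ and $\Gamma:=(\eta^3\mathbb Z\cap[0,3])^d$. Let $\Sigma_k$ be the set of integer powers of two in $\bigcup_{l\in M}(p^k_l/2,\ mp^k_l]$. Then $|\Sigma_k|=O(m\log m)$.

*Construction.* For a scale $\sigma\in\Sigma_1\times\dots\times\Sigma_d$, put $w^k_l:=p^k_l/\sigma_k$ and $\omega_l:=\max_kw^k_l$. Call facility $l$

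- *huge* if $\omega_l\ge2$;
- *large* if $\eta<\omega_l<2$;
- *small* if $\eta^2/m<\omega_l\le\eta$;
- *tiny* if $\omega_l\le\eta^2/m$.

For large $l$, let $\hat w_l\in\mathbb R^d$ be obtained by rounding each $w^k_l$ up to a multiple of $\eta^3$. For $\gamma\in\Gamma$, define

$$U^{\sigma\gamma}_k(v):=\gamma_k+\eta^2+\sum_{l\text{ small}}w^k_lv_l .$$

Let $Q_{\sigma\gamma}$ be the set of $v\in[0,1]^m$ with the following three properties:

- $v$ vanishes on the huge and the tiny facilities;
- the large part of $v$ is a convex combination of 0/1 vectors $u$ with $\sum_{l\text{ large}}\hat w_lu_l=\gamma$;
- $U^{\sigma\gamma}_k(v)\ge1$ for all $k$.

Let $Y$ be the set of $(y,\psi)\in D\times\mathbb R^d$ for which there are weights $\lambda_{\sigma\gamma}\ge0$ summing to one, and points $v^{\sigma\gamma}\in Q_{\sigma\gamma}$ for the positive weights, such that

$$y\ge\sum_{\sigma,\gamma}\lambda_{\sigma\gamma}v^{\sigma\gamma},\qquad\psi_k\ge\sum_{\sigma,\gamma}\frac{\lambda_{\sigma\gamma}}{\sigma_kU^{\sigma\gamma}_k(v^{\sigma\gamma})}\quad\text{for all }k.\tag{12}$$

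*Representation and size.* For each $\sigma$, form a layered network with a root in state $\mathbf 0$ and one further copy of $\Gamma$ for each large facility. The arcs for facility $l$ either keep the state ("closed") or add $\hat w_l$ to it ("open"), provided that the result lies in $\Gamma$. Send a total of one unit of flow from the roots to the last layers. Let $\lambda_{\sigma\gamma}$ be the flow that ends in state $\gamma$ of network $\sigma$.

For small $l$, introduce a variable $z_{\sigma\gamma l}\in[0,\lambda_{\sigma\gamma}]$. For all $\sigma,\gamma,k$, impose

$$b_{\sigma\gamma k}=(\gamma_k+\eta^2)\lambda_{\sigma\gamma}+\sum_{l\text{ small}}w^k_lz_{\sigma\gamma l}\ \ge\ \lambda_{\sigma\gamma},\qquad\lambda_{\sigma\gamma}^2\le\sigma_kb_{\sigma\gamma k}\psi_{\sigma\gamma k},\qquad\psi_{\sigma\gamma k}\ge0 .$$

Require also $y\in D$ and $\psi_k\ge\sum_{\sigma,\gamma}\psi_{\sigma\gamma k}$. Finally, require $y_l$ to be at least the total flow on the "open" arcs of $l$ plus the sum of the variables $z_{\sigma\gamma l}$. Decomposing the flow into paths shows that this system projects onto $Y$. In particular, $Y$ is convex.

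If $l$ is large or small for $\sigma$, then $\eta^2/m<p^k_l/\sigma_k<2$ for some $k$. For given $l$ and $k$, this leaves $O(\log(m/\eta))$ values of $\sigma_k$. So the number of such pairs $(l,\sigma)$ is $O((m\log(m/\eta))^d)$, and so is the number of scales. Each pair and each scale contributes $O(|\Gamma|)=O(\eta^{-3d})$ variables and constraints. This gives the stated size.

*Validity.* Let $y\in B$, and choose powers of two with $\sigma_k\le(p^k)^Ty<2\sigma_k$. Considering the open facility with the largest $p^k_l$ shows that $\sigma_k\in\Sigma_k$. No huge facility is open, and at most $2d/\eta$ large ones are. So the rounded total $\gamma$ of the open large facilities has $\gamma_k\le2+2d\eta^2\le3$.

Let $v$ be $y$ with the tiny facilities closed. These have total weight at most $\eta^2$ in each coordinate, so $U^{\sigma\gamma}_k(v)\ge(w^k)^Ty\ge1$. Thus $v\in Q_{\sigma\gamma}$, and (12) holds with $\lambda_{\sigma\gamma}=1$ whenever $\psi_k\ge1/(p^k)^Ty$ for all $k$. By convexity, $X\subseteq Y$.

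*Accuracy.* Let $v\in Q_{\sigma\gamma}$, and write $U_k:=U_k^{\sigma\gamma}(v)$. We round $v$ at random in three steps, each of which preserves the mean.

First, replace the large part by a 0/1 vector $u$ of rounded total $\gamma$, obtaining $v'$. Since $u$ has at most $3d/\eta$ ones and $\eta\le1/(4d)$,

$$(w^k)^Tv'\ \ge\ U_k-3d\eta^2-\eta^2\ \ge\ (1-4d\eta^2)U_k\ \ge\ \tfrac34 .$$

Second, consider the points of the cube that agree with $v'$ outside the small facilities and have the same $d$ values $(w^k)^Tv'$. Write $v'$ as a convex combination of vertices of this polytope, and choose a vertex $v''$ accordingly. It has at most $d$ fractional coordinates, all of them small.

Third, round these coordinates independently, obtaining a 0/1 vector $\tilde v$.

Given $v''$, the variable $W:=(w^k)^T\tilde v$ has mean $A=(w^k)^Tv'\ge\frac34$ and variance at most $d\eta^2/4$. Moreover $W\ge A-d\eta\ge\frac12$, so $\tilde v\in B$. By (11), $\mathbb E[1/W\mid v'']\le(1+d\eta^2)/A$. Therefore

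$$\mathbb E\Big[\frac1{(p^k)^T\tilde v}\Big]\le\frac{1+d\eta^2}{1-4d\eta^2}\cdot\frac1{\sigma_kU_k}\le\frac{1+7d\eta^2}{\sigma_kU_k}\le\frac{1+\epsilon}{\sigma_kU_k}\quad\text{for all }k.$$

Now let $(y,\psi)\in Y$. Averaging with the weights in (12) gives $(y',(1+\epsilon)\psi)\in X$ for some $y'\le y$. Opening a facility increases none of the costs, so $X$ is closed under increasing $y'$ within the cube. Hence $(y,(1+\epsilon)\psi)\in X$. □

Two cases are of particular interest.

- Take $d=1$ and $p^1=p$, and add the constraint $h(\phi)\ge\psi_1$. For a subset $S$ of any size, this gives a valid bound of at least $E(y)/(1+\epsilon)$, with a formulation of size nearly linear in $m$. It can be imposed together with (4).
- Take the vectors $(1/q_{ij})_{i\in M}$ for $j\in S$, so that $d=|S|$. Then $X$ is the convex hull of the feasible points $(y,(\phi_j)_{j\in S})$. For fixed $|S|$, we obtain the best convex lower bound on $\sum_{j\in S}\phi_j$ up to a factor $1+\epsilon$. This sum is the quantity for which [15] introduced $h$ as a surrogate.

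## 5 UFL with other convex costs

The set $V(y)$ does not depend on the function $1/A$, so the method extends to the costs $\sum_iq_{ij}x_{ij}^r$ with $r>1$. Put $\rho:=r-1$ and $p_i:=\sum_{j\in S}q_{ij}^{-1/\rho}$, sorted as before, and define

$$h_r(\phi):=\Big(\sum_{j\in S}\phi_j^{-1/\rho}\Big)^{-\rho},\qquad\Psi_r(y):=\sum_{a=1}^\nu(\tau_a-\tau_{a-1})A_a^{-\rho}.$$

Define $E_r$ as $E$, with $(p^Tv)^{-\rho}$ in place of $1/p^Tv$. Define $\Pi_r$ as $\Pi$, with the objective $\sum_ix_i^r/(p_iy_i)^\rho$.

**Theorem 5.1.** *For these costs, $h_r(\phi)\ge\Psi_r(y)$ is a valid convex inequality, and $E_r$ is the best possible convex right-hand side. On $D$,*

$$\Pi_r\le\Psi_r\le E_r\le C_r\Psi_r,\qquad\text{where}\quad C_r:=\max_{0\le f\le1}(1+f)^\rho\,(1-f+2^{-\rho}f).$$

*Proof.* By Hölder's inequality, (1) holds for $h_r$ with $\xi_j^r$ in place of $\xi_j^2$. As in Section 1.1, it follows that $h_r$ is concave, and that its least feasible value at $y\in B$ is $(p^Ty)^{-\rho}$. Replace (5) by

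$$A^{-\rho}=\int_0^\infty\rho(\rho+1)\,\theta^{-\rho-2}(\theta-A)^+\,d\theta .$$

The convexity of $R(\theta,\cdot)$ then shows that $\Psi_r$ is convex, and hence $\Psi_r\le E_r$. Inequality (8) gives $\sum_i\lambda_i(p^Ty^i)^{-\rho}\le\Psi_r(y)$.

In the proof of Lemma 2.4, the same $x$ now has value $A^{-\rho}$. The chord of the function $A^{-\rho}$ over $[a,a+p_l]$ lies below its chord over $[a,2a]$, which is at most $C_rA^{-\rho}$. We conclude as in Theorem 2.6. □

We close with a question left open in [15, Section 4]. Let $\zeta$ be continuous, convex and nondecreasing on $[0,1]$; the hypotheses made there imply this. For one customer with $0<q_1\le\dots\le q_m$, let $z^k$ be the least value of $\sum_{i\in M}q_i\zeta(x_i)$ when exactly $k$ facilities are open. The question is whether $z^k$ is discrete convex. Standard Lagrangian duality settles it.

**Lemma 5.2.** *For $1\le k\le m-2$, we have $z^k+z^{k+2}\ge2z^{k+1}$.*

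*Proof.* Subtracting a constant, we may assume that $\zeta(0)=0$, so that $\zeta\ge0$. For each real $\mu$, the numbers

$$\pi_i(\mu):=\max_{0\le x\le1}\big(\mu x-q_i\zeta(x)\big)$$

are then nonincreasing in $i$. By duality, the cost of a nonempty open set $O$ is $\sup_\mu\{\mu-\sum_{i\in O}\pi_i(\mu)\}$. So the first $k$ facilities are optimal, and

$$z^k=\sup_\mu\Big\{\mu-\sum_{i=1}^k\pi_i(\mu)\Big\}.$$

For each $\mu$, the expression in braces is discrete convex in $k$. Hence so is the supremum. □
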